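\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Var}{Var}
\begin{document}

\title{Bits Through Many Bufferless Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stream of packets is copied to $k$ bufferless single-server queues, and a receiver observes the departure times of each queue. Service times are independent and identically distributed across packets and queues, with a density of finite mean and finite differential entropy. This paper determines the timing capacity of the system to within absolute constant factors, for every $k$ and every such service distribution, with or without feedback. The capacity is of order $\sup_\lambda\min\{\lambda,kR(\lambda)\}$, where $R(\lambda)$ is the information rate of one queue under Poisson arrivals of rate $\lambda$. Poisson codebooks attain this order. In particular, the capacity grows as $\sqrt k$ for exponential service, and it has its slowest possible growth, $k^{1/3}$, exactly when the service density has finite Fisher information. In both of these cases, giving the queues infinite first-in first-out buffers reduces the growth to $O(\log k)$.
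\end{abstract}

\section{Introduction}

In a timing channel, the message is carried by the instants at which packets are sent. Anantharam and Verd\'u \cite{AV} showed that a first-in first-out (FIFO) queue with an infinite buffer and exponential service of rate $\mu$ has timing capacity $\mu/e$. Tavan, Yates and Bajwa \cite{TYB} introduced the bufferless version, in which a packet that finds the server busy is lost. Their motivating example has Bob responding to Alice's tweets and missing those that arrive while he composes a response. With service time $S$ of mean $1/\mu$ and Poisson arrivals of rate $\lambda$, their analysis leads to the information rate
\begin{equation}\label{eq:R}
R(\lambda)=\frac{I(W;W+S)}{1/\lambda+1/\mu},
\end{equation}
where the idling time $W$ is exponential with rate $\lambda$ and independent of $S$. For exponential service, $R(\lambda)$ peaks at about $0.334\mu$ and then decays as the queue is overloaded.

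Alice, however, usually has more than one follower. We ask how much can be learned from the response times of $k$ followers who read the same tweets. If each follower works through every tweet in order, they all report on the same $\mu$ tweets per unit time, and additional followers only refine the estimates of those tweet times. Followers who drop tweets can respond to different ones, so Alice can profit from sending far faster than any one of them can respond. Two effects limit this gain. She cannot address the followers separately, and followers who are idle together are restarted by the same tweet, which tends to synchronize them.

We assume throughout that service times are independent and identically distributed (iid), with a density of finite mean and finite differential entropy, and that the receiver knows which queue produced each departure. Let $C_k$ and $C_k^{\rm F}$ be the capacities without and with feedback. Our main result (Theorem~\ref{thm:main}) is that
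\begin{equation}\label{eq:main}
K^{-1}\Lambda_k\le C_k\le C_k^{\rm F}\le K\Lambda_k,
\qquad
\Lambda_k\equiv\sup_{\lambda>0}\min\{\lambda,\,kR(\lambda)\},
\end{equation}
where $K$ depends on neither $k$ nor the service distribution. Thus the overloaded branch of the single-queue curve \eqref{eq:R} governs the capacity of many queues. We make no attempt to optimize $K$.

The contributions are as follows. First, we prove the converse by reducing the system to an additive noise channel with nondecreasing inputs. Second, we derive an exact equation for the synchronization of two queues with common Poisson arrivals, and use it to show that Poisson codebooks attain the lower bound in \eqref{eq:main}. Next, we show that $C_k$ always grows at least as fast as $k^{1/3}$, and that it grows no faster if and only if the service density has finite Fisher information. We also find the order of growth for every gamma distribution. Finally, for exponential service we prove that $0.24\mu\sqrt k\le C_k\le1.67\mu\sqrt k$ for all large $k$, whereas $k$ FIFO queues with infinite buffers have capacity at most $\mu(2+\log(1+k))$.

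We have not found earlier work on bufferless timing channels with a common input. A single discrete-time bufferless queue is treated in \cite{TYB2}, and feedback for a single buffered queue in \cite{AV,AT,ST}. The multiserver queues of \cite{SV} give each packet to only one server. Closest in spirit are the molecular timing channels of Farsad et al.\ \cite{FMEG}, where many particles are released at once and none is blocked. That work gives lower bounds that are polylogarithmic in the number of particles and an upper bound that is linear. Our exponents have counterparts in statistics. The balance in \eqref{eq:main} resembles that between metric entropy and sample size in \cite{HO,YB}, the cube root is familiar from monotone estimation \cite{PR}, and the three gamma regimes mirror the classification of location families in \cite{IH}.

Section~\ref{sec:model} defines the system. Section~\ref{sec:conv} proves the general converse, and Section~\ref{sec:spec} gives explicit outer bounds for exponential servers and for buffered queues. Section~\ref{sec:ach} proves achievability and derives the growth laws. Section~\ref{sec:concl} concludes.

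Logarithms are natural. We write $x\lesssim y$ if $x\le Ky$ for an \emph{absolute} constant $K$, and $x\asymp y$ if $x\lesssim y\lesssim x$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the service distribution. Relative entropy is $D(\cdot\|\cdot)$, the Hellinger distance is given by $d(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$, and $\phi(z)=z\log z-z+1$.

\section{System Model}\label{sec:model}

Every packet is offered to all $k$ queues at the same instant. Each idle queue starts serving it, and each busy queue drops it. All service times are independent copies of $S$, which has density $f$, mean $1/\mu<\infty$ and finite differential entropy $h(S)$. All rates scale linearly with $\mu$ under a change of time unit, so \emph{we take $\mu=1$ in all lemmas and proofs}.

\subsection{Encoder}
The message $U$ is uniform on $\{1,\dots,M\}$. It is encoded into arrival times $0=a_0<a_1<\cdots$, finitely many in each bounded interval. As in \cite{TYB}, packet zero finds the system empty and starts it. With feedback, the decision to send a packet at time $t$ may also depend on all departures up to $t$. A \emph{Poisson codebook} has codewords drawn independently from a Poisson process.

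\subsection{Decoder}
The decoder estimates $U$ from the \emph{departure record}, which lists the departure times of each queue in $[0,T]$.

\subsection{Capacity}
In \cite{TYB} the decoder waits for a given number of departures. Since our queues reach a given count at different times, we fix the observation time instead.

\begin{defn}
A rate is achievable if there are codes for which $\liminf_{T\to\infty}(\log M)/T$ is at least that rate and the error probability tends to zero. The supremum of achievable rates is $C_k$ without feedback and $C_k^{\rm F}$ with feedback.
\end{defn}

By expurgation, average and maximal error probability give the same capacities.

\section{Converse Theorems}\label{sec:conv}

The converses of \cite{AV,TYB} use the capacity of the channel $X\mapsto X+S$ under a mean constraint. We use its capacity under a peak constraint,
\[
g(\delta)\equiv\sup_{0\le X\le\delta}I(X;X+S),
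\]
where $X$ is independent of $S$. The function $g$ is nondecreasing, and it is finite because $h(X+S)\le1+\log(1+\delta)$. Let $d(x)$ denote the Hellinger distance between the laws of $S$ and $S+x$.

\begin{lem}\label{lem:g}
For every $\delta>0$ and integer $m\ge1$:
\begin{enumerate}
\item[(a)] $g(m\delta)\le g(\delta)+\log m$.
\item[(b)] $d(x)^2\le4m^2g(\delta)$ for $|x|\le m\delta$. If $\delta\le1$, then $g(\delta)\ge\delta^2/100$.
\item[(c)] $I(X;X+S)\lesssim g(\delta)\E[(1+X/\delta)^3]$ for every $X\ge0$ independent of $S$.
\item[(d)] $R(1/\delta)\asymp g(\delta)/(1+\delta)$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
(a) Reveal which of $m$ intervals of length $\delta$ contains $X$.

(b) Let $X$ be uniform on $\{0,x\}$ with $|x|\le\delta$. The inequality $D\ge d^2$ and the triangle inequality give $g(\delta)\ge I(X;X+S)\ge d(x)^2/4$. Since $d(x+y)\le d(x)+d(y)$, the first claim follows. Next, $\Prob[S\ge4]\le1/4$, so Cauchy--Schwarz gives $\int\sqrt{f(y)f(y-4)}\,dy\le1/2$. Hence $d(4)^2\ge1$. Now take $m=\lceil4/\delta\rceil\le5/\delta$.

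(c) We use a form of a standard comparison \cite{BM}. If $dP/dQ\le v$, then
\begin{equation}\label{eq:KLH}
D(P\|Q)\le(9+4\log v)\,d(P,Q)^2 .
\end{equation}
Indeed, $\phi(z)\le(z-1)^2\le9(\sqrt z-1)^2$ for $z\le4$, and $\phi(z)\le z\log z\le4(\sqrt z-1)^2\log v$ for $4\le z\le v$.

Let $J=\lfloor X/\delta\rfloor$. Let $P_j$ be the law of $X+S$ given $J=j$, or the law of $j\delta+S$ if that event is null. Put $\bar P=\sum_{l\ge0}2^{-l-1}P_l$. Joint convexity of $d^2$ and part (b) give
\[
d(P_j,\bar P)^2\le\sum_{l\ge0}2^{-l-1}\,4(|j-l|+1)^2g(\delta)\lesssim(j+1)^2g(\delta).
\]
Since $dP_j/d\bar P\le2^{j+1}$, \eqref{eq:KLH} yields $D(P_j\|\bar P)\lesssim(j+1)^3g(\delta)$. The claim follows from
\[
I(X;X+S)\le g(\delta)+I(J;X+S)\le g(\delta)+\E D(P_J\|\bar P).
\]

(d) Let $W$ be exponential with mean $\delta$. Part (c) gives $I(W;W+S)\lesssim g(\delta)$. Conversely, take any $X\in[0,\delta]$ and an independent $V$ uniform on $[0,\delta]$. The density of $\delta+V+X$ is at most $1/\delta$ and vanishes outside $[\delta,3\delta]$. On that interval the density of $W$ is at least $e^{-3}/\delta$. We can therefore generate $W$ using an independent Bernoulli variable $B$ so that
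\begin{equation}\label{eq:mix}
\Prob[B=1]=e^{-3},\qquad W=\delta+V+X\quad\text{when }B=1,
\end{equation}
with $W$ drawn from the residual law when $B=0$. Then $I(W;W+S)\ge I(W;W+S|B,V)\ge e^{-3}I(X;X+S)$.
\end{IEEEproof}

We next consider the additive channel with nondecreasing inputs. Revealing every input to accuracy $\delta$ would lose a logarithmic factor. Instead, a genie reports the input at random times, and it becomes more likely to report as its last report becomes less accurate.

\begin{lem}\label{lem:mono}
Let $Z_0$ be independent of $U$. For $1\le i\le n$, let $Z_i=X_i+S_i$, where $X_i$ is a function of $(U,Z_0^{i-1})$ and $S_i$ is a copy of $S$ independent of $(U,Z_0^{i-1})$. If $0\le X_1\le\dots\le X_n\le T$, then for every $\delta>0$,
\[
I(U;Z_0^n)\lesssim T/\delta+ng(\delta).
\]
\end{lem}

\begin{IEEEproof}
Write $g=g(\delta)$ and $p(\ell)=\min\{1,g\ell^3\}$. Define recursively the lag
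\[
L_i=\lfloor X_i/\delta\rfloor-\sum_{j<i}G_j,
\]
and, using fresh randomness, set $G_i=L_i$ with probability $p(L_i)$ and $G_i=0$ otherwise. Monotonicity gives $L_i\ge0$ and
\begin{equation}\label{eq:budget}
\sum_{i=1}^n\E[p(L_i)L_i]=\E\sum_{i=1}^nG_i\le T/\delta .
\end{equation}
With $\mathcal H_i=(Z_0^{i-1},G_1^{i-1})$, the chain rule gives
\begin{equation}\label{eq:chain}
I(U;Z_0^n)\le\sum_{i=1}^n\bigl[I(U;G_i|\mathcal H_i)+I(U;Z_i|\mathcal H_i,G_i)\bigr].
\end{equation}

For the first term, use the reference law $\nu(0)=1/(1+g)$ and $\nu(\ell)=g2^{-\ell}/(1+g)$ for $\ell\ge1$. The pair $(U,\mathcal H_i)$ fixes $L_i=\ell$. If $\ell\ge1$, the divergence of the conditional law of $G_i$ from $\nu$ is at most
\[
\log(1+g)+p(\ell)\log\frac{p(\ell)2^\ell}{g}
\le g+p(\ell)(3\log\ell+\ell\log2)\le g+2p(\ell)\ell .
\]
The final bound also holds for $\ell=0$. Thus $I(U;G_i|\mathcal H_i)\le g+2\E[p(L_i)L_i]$.

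For the second term, note that $X_i-\delta\sum_{j\le i}G_j$ lies in $[0,\delta(L_i-G_i+1)]$, and that the subtracted quantity is determined by $(\mathcal H_i,G_i)$. Applying Lemma~\ref{lem:g}(c) conditionally gives
\[
I(U;Z_i|\mathcal H_i,G_i)\lesssim g+\E[g(L_i-G_i)^3].
\]
Almost surely, $L_i\ne G_i$ implies $G_i=0$, $L_i\ge1$ and $p(L_i)<1$. Hence $g(L_i-G_i)^3\le p(L_i)L_i$. The lemma now follows from \eqref{eq:budget} and \eqref{eq:chain}.
\end{IEEEproof}

\begin{thm}\label{thm:conv}
For every $k\ge1$ and $\delta>0$,
\[
C_k^{\rm F}\lesssim1/\delta+k\mu g(\delta).
\]
Consequently, $C_k^{\rm F}\lesssim\Lambda_k$.
\end{thm}

\begin{IEEEproof}
We generate the departures in the order in which their services begin. Keep one pending departure time for each queue. Initially these form the vector $Z_0$ of service times of packet zero. At step $i$, select the queue with the smallest pending time $t_i$. Let $X_i$ be the minimum of $T$ and the first arrival time after $t_i$. Replace $t_i$ by $Z_i=X_i+S_i$, where $S_i$ is the next unused service time of that queue.

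The $t_i$ increase until they pass $T$, and from then on $X_i=T$. So $X_i$ is nondecreasing. The generated times that lie in $[0,T]$ are exactly the true departures, and the queue selected at step $i$ is a function of $Z_0^{i-1}$. For $j\ge i$ we have $Z_j>X_j\ge X_i$, so all departures up to time $X_i$ already appear in $Z_0^{i-1}$. By causality, $X_i$ can be found by running the encoder on the departures in $Z_0^{i-1}$ alone. Thus $X_i$ is a function of $(U,Z_0^{i-1})$, and Lemma~\ref{lem:mono} applies.

Take $n=\lceil2kT\rceil$. A queue has no more departures in $[0,T]$ than it would have if it never idled. By the law of large numbers, $Z_0^n$ therefore determines the departure record with probability tending to one, uniformly over codes. Fano's inequality and Lemma~\ref{lem:mono} give the first claim.

By Lemma~\ref{lem:g}(a),(d), $R$ is bounded, so $\Lambda_k<\infty$. By Lemma~\ref{lem:g}(b),(d), $\Lambda_k\ge\min\{1,R(1)\}\gtrsim1$. Let $\lambda=1+\Lambda_k$. Since $\lambda>\Lambda_k$, the definition of $\Lambda_k$ forces $kR(\lambda)\le\Lambda_k$. Since $\lambda\ge1$, we have $g(1/\lambda)\lesssim R(\lambda)$. The choice $\delta=1/\lambda$ now gives the second claim.
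\end{IEEEproof}

\section{Queue-specific Outer Bounds}\label{sec:spec}

For exponential service, the point-process likelihood used in \cite{SV} gives a bound with a small explicit constant.

\begin{thm}\label{thm:expup}
If $S$ is exponential, then $C_k\le2\mu\sqrt{k\log2}$ for every $k\ge1$.
\end{thm}

\begin{IEEEproof}
For a closed set $F\subset[0,T]$ containing $0$, let $l_F(t)=\sup(F\cap[0,t))$. Let $P_F$ be the law of the point process whose intensity at $t$ is $0$ if it has a point in $[l_F(t),t)$, and $1$ otherwise. When $F$ is the set of arrival times, this is the departure process of one queue. We may add $T$ to $F$ without changing $P_F$.

Suppose $F\subset F'$. On every record, the intensity under $F'$ is at least the intensity under $F$, and $P_F$-almost surely both equal $1$ at each departure. So $\log(dP_F/dP_{F'})$ is the total time during which the two intensities differ. They differ at $t$ only if there is a departure in $[l_F(t),l_{F'}(t))$. As the intensity never exceeds $1$,
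\begin{equation}\label{eq:expD}
D(P_F\|P_{F'})\le\int_0^T\bigl(l_{F'}(t)-l_F(t)\bigr)\,dt .
\end{equation}

Take a grid of spacing $\delta$ with a uniformly random offset. Let $F'$ be the part of $[0,T]$ covered by the closed cells that meet the codeword $F$. For consecutive points $a<a'$ of $F$, let $x$ be the distance from $a$ up to the grid and $x'$ the distance from $a'$ down to the grid. On $(a,a')$, the integrand of \eqref{eq:expD} is at most $x$ for $t<a'-x'$, and at most $a'-a$ otherwise. This interval thus contributes at most $(a'-a)(x+x')$, which has mean $(a'-a)\delta$.

For each offset, $F'$ takes at most $2^{T/\delta+2}$ values. Given $F$, the queues are independent. Revealing $F'$ and averaging over the offset, we find that the information in the departure record is at most
\[
(T/\delta+2)\log2+k\delta T .
\]
Take $\delta=\sqrt{(\log2)/k}$ and apply Fano's inequality.
\end{IEEEproof}

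For comparison, let $C_k^{\rm buf}$ be the capacity, with feedback allowed, when every queue has an infinite FIFO buffer.

\begin{thm}\label{thm:fifo}
For every $k\ge1$ and $\delta>0$,
\[
C_k^{\rm buf}\le\mu+\mu\log\Bigl(1+\frac1{\mu\delta}\Bigr)+k\mu g(\delta).
\]
\end{thm}

\begin{IEEEproof}
Let $n=\lceil(1+\epsilon)T\rceil$. With probability tending to one, no queue releases packet $n$ by time $T$. The departure record is then determined by the variables $Z_{0,j}=S_{0,j}$ and
\[
Z_{i,j}=\max\{\min(a_i,T),Z_{i-1,j}\}+S_{i,j},\qquad 1\le i\le n,\quad1\le j\le k,
\]
where $S_{i,j}$ is the service time of packet $i$ at queue $j$. Apply the chain rule packet by packet, revealing $J_i=\lfloor\min(a_i,T)/\delta\rfloor$ before $Z_{i,1},\dots,Z_{i,k}$. The maximum above then lies in a known interval of length $\delta$, and $S_{i,j}$ is independent of $U$ and of everything revealed earlier. So each $Z_{i,j}$ contributes at most $g(\delta)$. The sequence $J_1^n$ is nondecreasing, so it contributes at most
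\[
\log\binom{n+\lfloor T/\delta\rfloor}{n}\le n+n\log\Bigl(1+\frac T{n\delta}\Bigr).
\]
Apply Fano's inequality, let $T\to\infty$, and then let $\epsilon\to0$.
\end{IEEEproof}

\section{Achievability}\label{sec:ach}

The queues that admit a packet give the receiver independent noisy observations of its arrival time. We first show that such observations add information almost linearly until the total is of order one. We then show how far synchronization can concentrate the observations on a few packets.

\subsection{Repeated Observations}

\begin{lem}\label{lem:views}
Consider a channel with a finite input alphabet, capacity $\gamma>0$ and capacity-achieving input law $\pi$. Let $I_m$ be the information about $X\sim\pi$ in $m$ conditionally independent outputs. Then, with $m_0=\max\{1,1/\gamma\}$,
\[
I_m\ge\frac\gamma{32}\min\{m,m_0\},\qquad m\ge0 .
\]
\end{lem}

\begin{IEEEproof}
Restrict the alphabet to the support of $\pi$. For an input law $\nu$, let $P_\nu$ be the output law and $I(\nu)$ the mutual information. Optimality of $\pi$ gives $D(P_x\|P_\pi)=\gamma$ for every input $x$. Hence
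\begin{equation}\label{eq:golden}
I(\nu)=\gamma-D(P_\nu\|P_\pi)\quad\text{for every }\nu .
\end{equation}
We claim that every $\pi'$ at total variation distance $\tau$ from $\pi$ satisfies
\begin{equation}\label{eq:robust}
I(\pi')\ge(1-4\tau)\gamma .
\end{equation}
We may assume $0<\tau<1/4$. Write $\pi=(1-\tau)\nu+\tau\beta$ and $\pi'=(1-\tau)\nu+\tau\beta'$ with probability laws $\nu,\beta,\beta'$. Put $s=\tau/(1-\tau)$ and $z=dP_\beta/dP_\pi$. Then $dP_\nu/dP_\pi=1-s(z-1)\ge0$, so $s|z-1|\le1$. It follows that
\[
\phi(1-s(z-1))\le s^2(z-1)^2\le s\min\{(z-1)^2,|z-1|\}\le3s\phi(z),
\]
where the last step uses $\phi(1+x)\ge x^2/(2+2x/3)$. Integrating and using \eqref{eq:golden} gives $D(P_\nu\|P_\pi)\le3sD(P_\beta\|P_\pi)\le3s\gamma$. By concavity, $I(\pi')\ge(1-\tau)I(\nu)\ge(1-\tau)(1-3s)\gamma$, which is \eqref{eq:robust}.

Now let $\pi'$ be the posterior after $m$ outputs. Then $I_{m+1}-I_m=\E I(\pi')$, and Pinsker's inequality gives $\E\tau\le\sqrt{I_m/2}$. So $I_{m+1}-I_m\ge\gamma/2$ whenever $I_m\le1/32$. Therefore $I_m\ge\min\{m\gamma/2,1/32\}$, which proves the lemma for $\gamma\le1$. For $\gamma>1$, use $I_m\ge\gamma$ for $m\ge1$.
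\end{IEEEproof}

\subsection{Synchronization of Two Queues}

Under Poisson arrivals of rate $\lambda$, each queue is idle for a fraction $\theta=1/(1+\lambda)$ of the time. With $S'$ an independent copy of $S$, define
\[
\eta(\lambda)=\E\bigl[1-e^{-2\lambda|S-S'|}\bigr].
\]
This measures how likely it is that two queues which start together are separated by a later packet.

\begin{lem}\label{lem:pair}
Under Poisson arrivals of rate $\lambda$, the probability $b(t)$ that two given queues are both idle at time $t$ satisfies
\[
\limsup_{T\to\infty}\frac1T\int_0^Tb(t)\,dt\le\frac{4\theta^2}{\eta(\lambda)} .
\]
\end{lem}

\begin{IEEEproof}
Let $A(t)$ count the arrivals in $(0,t]$, and put $\tilde A(t)=A(t)-\lambda t$ and $\bar F(t)=\Prob[S>t]$. Let $u(t)$ be the conditional probability, given the arrivals, that a queue is idle at $t$. Then $b(t)=\E[u(t)^2]$. Summing over the packet in service gives
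\begin{equation}\label{eq:u}
u(t)=1-\bar F(t)-\int_{(0,t]}\bar F(t-s)\,u(s-)\,dA(s).
\end{equation}
Let $p(t)=\E u(t)$. Let $q(t)$ be the probability of being idle at $t$ for a queue that starts empty and receives no packet zero, with $q(t)=0$ for $t<0$. Put $r=q-p$.

Taking expectations in \eqref{eq:u} and in its analogue without packet zero gives $p=1-\bar F-\lambda\bar F*p$ and $q=1-\lambda\bar F*q$, where $*$ is convolution on $[0,\infty)$. Hence $r+\lambda\bar F*r=\bar F$, and $v=u-p$ solves
\[
v(t)+\lambda(\bar F*v)(t)=-\int_{(0,t]}\bar F(t-s)\,u(s-)\,d\tilde A(s).
\]
We solve this by the resolvent, as is done for Hawkes processes \cite{BDHM}. By Fubini's theorem, the function
\[
t\mapsto-\int_{(0,t]}r(t-s)\,u(s-)\,d\tilde A(s)
\]
solves the same Volterra equation pathwise. Locally bounded solutions are unique, so it equals $v$. The isometry for compensated Poisson integrals now gives the exact equation
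\begin{equation}\label{eq:b}
b(t)=p(t)^2+\lambda\int_0^tr(t-s)^2\,b(s)\,ds .
\end{equation}

It remains to bound the mass of the kernel. Conditioning on the first arrival gives $q'=-\lambda r$ on $(0,\infty)$ and $q(t)\ge e^{-\lambda t}$ for $t\ge0$. Conditioning on the service time of packet zero gives $p(t)=\E q(t-S)$. We integrate the identity $(q^2)'=-\lambda(r^2+q^2-p^2)$, and use $q(0)=1$ and $\int_0^Tq^2\ge\int_0^T\E[q(t-S)^2]\,dt$. This yields
\[
1\ge\lambda\int_0^Tr(t)^2\,dt+\lambda\int_0^T\Var q(t-S)\,dt .
\]
Keeping only the values of $t$ between $S$ and $S'$, we also have
\[
\int_0^\infty\Var q(t-S)\,dt=\frac12\E\int_0^\infty\bigl(q(t-S)-q(t-S')\bigr)^2dt
\ge\frac12\E\int_0^{|S-S'|}e^{-2\lambda t}dt=\frac{\eta(\lambda)}{4\lambda}.
\]
Thus $\lambda\int_0^\infty r^2\le1-\eta(\lambda)/4$. Integrating \eqref{eq:b} gives $\frac14\eta(\lambda)\int_0^Tb\le\int_0^Tp^2$. Finally, $p(t)\to\theta$ by the renewal theorem.
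\end{IEEEproof}

\subsection{Achievability for General Service}

\begin{lem}\label{lem:code}
For every $\lambda>0$, Poisson codebooks of rate $\lambda$ achieve a rate $\gtrsim\min\{kR(\lambda),\lambda\eta(\lambda)\}$.
\end{lem}

\begin{IEEEproof}
Let $\delta=1/\lambda$ and $\eta=\eta(\lambda)$. By lower semicontinuity of mutual information, there is a finite subset of $[0,\delta]$ on which the channel $X\mapsto X+S$ has capacity $\gamma\ge g(\delta)/2$. Let $\pi$, $I_m$ and $m_0$ be as in Lemma~\ref{lem:views}. Generate each inter-arrival time $a_n-a_{n-1}$ of each codeword independently as in \eqref{eq:mix}, from marks $(B_n,V_n,X_n)$ with $X_n\sim\pi$. This gives a Poisson codebook. The marks are stored with it.

\emph{Number of observations.} Attach $k$ service times to every packet, to be used by the queues that admit it. Consider an M/G/$\infty$ queue in which each packet stays for the largest of its $k$ service times. Its busy cycles have finite mean, and a packet that finds it empty finds all $k$ queues idle. Our system therefore regenerates, with cycles of finite mean.

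All queues are busy just after $a_{n-1}$. Let $\rho_{n,j}$ be the residual service time of queue $j$ at that moment, and let
\[
N_n=\#\{j:\rho_{n,j}\le\delta\}.
\]
These variables depend only on packets $0,\dots,n-1$. By regeneration, averages over $n$ of bounded functions of $(\rho_{n,j})_j$ converge almost surely to expectations under a limit law. Let $(\rho_j)_j$ and $N$ have that law.

Given the past, queues $1$ and $2$ both admit packet $n$ with probability $e^{-\lambda\max(\rho_{n,1},\rho_{n,2})}$. Since Poisson arrivals see time averages, Lemma~\ref{lem:pair} gives $\E e^{-\lambda\max(\rho_1,\rho_2)}\le4\theta^2/\eta$. Hence
\begin{equation}\label{eq:second}
\E[N(N-1)]\le4ek^2\theta^2/\eta .
\end{equation}
Each queue admits a fraction $\theta$ of the packets. Consider one of its services, and condition on the history at its start and on its length. The last arrival before the service ends, which may be the admitted packet itself, lies within $\delta$ of the end with probability at least $1-e^{-1}$. Each such service gives a different index $n$ with $\rho_{n,j}\le\delta$. Hence
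\begin{equation}\label{eq:first}
\E N\ge(1-e^{-1})k\theta .
\end{equation}
For $N\ge1$ we have $\min\{N,m_0\}\ge N/(1+(N-1)/m_0)$. So Cauchy--Schwarz, \eqref{eq:second} and \eqref{eq:first} give
\begin{equation}\label{eq:minN}
\E\min\{N,m_0\}\ge\frac{(\E N)^2}{\E N+\E[N(N-1)]/m_0}\gtrsim\min\{k\theta,\eta m_0\}.
\end{equation}

\emph{Decoding.} Let $n_T=\lfloor(1-\epsilon)\lambda T\rfloor$. For each candidate codeword and each $n\le n_T$ with $B_n=1$, the decoder proceeds as follows. It finds the queues whose first departure after $a_{n-1}$ occurs by $a_{n-1}+\delta$. From the following departure time of each such queue it subtracts $a_{n-1}+\delta+V_n$. It treats the results as conditionally independent observations of $X+S$ with $X\sim\pi$, and computes the posterior $\pi_n$ of $X$. If a needed departure is missing from the record, or the posterior is undefined, it sets $\pi_n=\pi$. The score of the codeword is
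\[
\prod_{n\le n_T:\,B_n=1}\frac{\pi_n(X_n)}{\pi(X_n)} .
\]
The law $\pi_n$ depends only on the record, on $a_{n-1}$ and on $V_n$. A wrong codeword is independent of the record, so successive conditioning shows that its score has mean one.

Now consider the true codeword. We have $a_{n_T}/T\to1-\epsilon$, and the largest service time of packets $0,\dots,n_T$ is $o(T)$ in probability because $\E S<\infty$. So all needed departures are in the record with probability tending to one, and we may compute the score from the untruncated record. When $B_n=1$, the $N_n$ selected queues all admit packet $n$, and the observations equal $X_n$ plus fresh service times.

Let $\xi_n$ be the $n$th term of the log score, with $\xi_n=0$ if $B_n=0$. Given the earlier packets, $\xi_n$ has mean $e^{-3}I_{N_n}$ and $e^{-\xi_n}$ has mean at most one. Also $\xi_n\le\max_{x:\pi(x)>0}\log(1/\pi(x))$. The conditional variances are therefore uniformly bounded, and
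\[
\frac1{n_T}\sum_{n\le n_T}\xi_n\to e^{-3}\E I_N\quad\text{in probability.}
\]
The decoder looks for a unique codeword with score above $Me^{\epsilon T}$. By Markov's inequality and the union bound, some wrong codeword passes with probability at most $e^{-\epsilon T}$. Since $\epsilon$ is arbitrary, every rate below $\lambda e^{-3}\E I_N$ is achievable.

By Lemma~\ref{lem:views}, \eqref{eq:minN} and $\gamma m_0\ge1$,
\[
\lambda\E I_N\gtrsim\lambda\gamma\min\{k\theta,\eta m_0\}\ge\min\Bigl\{\frac{k\gamma}{1+\delta},\lambda\eta\Bigr\}.
\]
Lemma~\ref{lem:g}(d) completes the proof.
\end{IEEEproof}

The factor $\eta(\lambda)$ can be small when service is nearly deterministic. In that case, however, the arrival rate can be raised until the factor is compensated, at only a constant-factor cost in $R$.

\begin{thm}\label{thm:main}
For every $k\ge1$ and every service density with finite mean and finite differential entropy,
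\[
C_k\asymp C_k^{\rm F}\asymp\sup_{\lambda>0}\min\{\lambda,kR(\lambda)\},
\]
with absolute constants. The lower bound is attained by Poisson codebooks.
\end{thm}

\begin{IEEEproof}
Theorem~\ref{thm:conv} gives the upper bound. For the lower bound, fix $\lambda_0>0$. The function $\eta$ is continuous, is at most $1$, and tends to $1$ at infinity. So there is $\lambda\ge\lambda_0$ with $\lambda\eta(\lambda)=\lambda_0$. Put $\delta=1/\lambda$ and $\eta=\eta(\lambda)$, so that $1/\lambda_0=\delta/\eta$. We claim that
\begin{equation}\label{eq:retune}
g(\delta/\eta)\lesssim g(\delta).
\end{equation}

If $\eta\ge2^{-9}$, this follows from Lemma~\ref{lem:g}(c). Otherwise, choose $s_0$ with $\E[1-e^{-2\lambda|S-s_0|}]\le\eta$. By Markov's inequality,
\[
\Prob\bigl[|S-s_0|\ge2\eta\delta\bigr]\le\frac{\eta}{1-e^{-4\eta}}\le\frac12 .
\]
Let $X$ be uniform on the multiples of $4\eta\delta$ in $[0,\delta]$, of which there are at least $1/(4\eta)$. Rounding $X+S-s_0$ recovers $X$ with probability at least $1/2$. Fano's inequality and $\eta<2^{-9}$ give
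\[
g(\delta)\ge\frac12\log\frac1{16\eta}\ge\frac14\log\frac2\eta .
\]
By Lemma~\ref{lem:g}(a), $g(\delta/\eta)\le g(\delta)+\log(2/\eta)\le5g(\delta)$. This proves \eqref{eq:retune}.

Since $\lambda\ge\lambda_0$, \eqref{eq:retune} and Lemma~\ref{lem:g}(d) give $R(\lambda)\gtrsim R(\lambda_0)$. Lemma~\ref{lem:code} then yields $C_k\gtrsim\min\{kR(\lambda_0),\lambda_0\}$. Take the supremum over $\lambda_0$.
\end{IEEEproof}

\subsection{Growth With the Number of Queues}

We say that $f$ has \emph{finite Fisher information} if $\sqrt f$, extended by zero to the whole real line, has a square-integrable weak derivative. A density with a jump, such as the exponential, does not qualify.

\begin{thm}\label{thm:growth}
Fix a service density $f$ with finite mean and finite differential entropy.
\begin{enumerate}
\item[(a)] $C_k\gtrsim\mu k^{1/3}$ for every $k\ge1$.
\item[(b)] $C_k=\Theta(k^{1/3})$ if and only if $f$ has finite Fisher information.
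\item[(c)] If $S$ is gamma distributed with shape $\alpha$, then as $k\to\infty$,
\[
C_k=\begin{cases}
\Theta\bigl(k^{1/(1+\alpha)}\bigr),&0<\alpha<2,\\
\Theta\bigl((k\log k)^{1/3}\bigr),&\alpha=2,\\
\Theta\bigl(k^{1/3}\bigr),&\alpha>2.
\end{cases}
\]
\item[(d)] If $f$ is a gamma density or has finite Fisher information, then $C_k^{\rm buf}=O(\log k)$.
\end{enumerate}
Statements (a)--(c) also hold for $C_k^{\rm F}$.
\end{thm}

\begin{IEEEproof}
By Theorems~\ref{thm:conv} and~\ref{thm:main} and Lemma~\ref{lem:g}(d), every $\delta\le1$ satisfies
\begin{equation}\label{eq:sandwich}
\min\{1/\delta,kg(\delta)\}\lesssim C_k\le C_k^{\rm F}\lesssim1/\delta+kg(\delta).
\end{equation}

(a) Take $\delta=k^{-1/3}$ and use Lemma~\ref{lem:g}(b).

(b) Suppose that $f$ has finite Fisher information, and let $X$ be Gaussian with mean zero and variance $\delta^2$. The Gaussian logarithmic Sobolev inequality \cite{Gross} states that
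\[
\E\bigl[\psi(X)^2\log\psi(X)^2\bigr]-\E[\psi(X)^2]\log\E[\psi(X)^2]\le2\delta^2\E[\psi'(X)^2].
\]
Apply it to $\psi(x)=\sqrt{f(y-x)}$ and integrate over $y$. This gives $I(X;X+S)\le2\delta^2\int((\sqrt f)')^2$. The density of $X$ is $\gtrsim1/\delta$ on $[\delta,3\delta]$, so the mixing argument of Lemma~\ref{lem:g}(d) gives $g(\delta)\lesssim I(X;X+S)=O(\delta^2)$. Now take $\delta=k^{-1/3}$ in \eqref{eq:sandwich}.

Conversely, suppose that $C_k=O(k^{1/3})$. Take $\delta_k=\epsilon k^{-1/3}$ with a small fixed $\epsilon$. The minimum in \eqref{eq:sandwich} then cannot equal $1/\delta_k$, so $kg(\delta_k)=O(k^{1/3})$. By Lemma~\ref{lem:g}(b), $d(\delta_k)=O(\delta_k)$. The difference quotients of $\sqrt f$ are thus bounded in $L^2$ along $\delta_k\to0$. A weakly convergent subsequence supplies the weak derivative.

(c) The Appendix shows that, as $\delta\to0$, $g(\delta)$ is of order $\delta^\alpha$, $\delta^2\log(1/\delta)$ or $\delta^2$ in the three cases. Choose $\delta$ in \eqref{eq:sandwich} so that $1/\delta$ and $kg(\delta)$ have the same order.

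(d) In these cases $g(\delta)=O(\delta^\beta)$ for some $\beta>0$. Take $\delta=k^{-1/\beta}$ in Theorem~\ref{thm:fifo}.
\end{IEEEproof}

By Theorem~\ref{thm:growth}, exponential servers are far from the noisiest when $k$ is large. This may seem to conflict with \cite[Thm.~5]{TYB}, which states that under Poisson arrivals of a given rate, every server does at least as well as the exponential server of the same mean. That statement fails for large $\lambda$. By Lemma~\ref{lem:g}(d) and the Appendix, $R(\lambda)=\Theta(\lambda^{-1})$ for exponential service, while $R(\lambda)=\Theta(\lambda^{-2})$ for gamma service of shape $3$. By \cite[Thm.~3]{TYB}, $R(\lambda)$ is an upper bound on the rate in question. The proof of \cite[Thm.~5]{TYB} takes a limit computed under exponential service and uses it under the general service law. None of our arguments relies on that theorem.

\subsection{Achievability for Exponential Service}

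For exponential service, a binary code gives an explicit constant. The reduction to a Z-channel is in the spirit of Wyner's treatment of the Poisson channel \cite{Wyner}.

\begin{thm}\label{thm:exp}
If $S$ is exponential, then for all sufficiently large $k$,
\[
0.24\,\mu\sqrt k\le C_k\le1.67\,\mu\sqrt k .
\]
In contrast, $C_k^{\rm buf}\le\mu(2+\log(1+k))$ for every $k\ge1$.
\end{thm}

\begin{IEEEproof}
The upper bound on $C_k$ is Theorem~\ref{thm:expup}. The bound on $C_k^{\rm buf}$ follows from Theorem~\ref{thm:fifo} with $\delta=1/k$, since $g(\delta)\le\delta$ by \eqref{eq:gammaD} in the Appendix.

For the lower bound, use slots of length $\delta=2/\sqrt k$ and send a packet at every slot boundary. All queues are then busy at the start of each slot. Since service is memoryless, the slots are independent channel uses. To send $0$, send no other packet in the slot. To send $1$, fill the slot with a fine grid of packets. The receiver outputs $1$ if some queue has two departures in the slot.

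Under input $0$, the output is always $0$. Under input $1$, the probability of output $0$ tends to $(e^{-\delta}(1+\delta))^k$ as the grid is refined. This tends to $\varepsilon=e^{-2}$ as $k\to\infty$. The Z-channel with crossover probability $\varepsilon$ has capacity
\[
\log\bigl(1+(1-\varepsilon)\varepsilon^{\varepsilon/(1-\varepsilon)}\bigr)>0.489 .
\]
Dividing by $\delta$ gives the claim.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

For iid service times with a density of finite mean and finite differential entropy, the timing capacity of $k$ separately observed bufferless queues with a common input can be read, up to absolute constants, from the single-queue curve $R(\lambda)$. Neither feedback nor a better codebook improves on Poisson codebooks by more than a constant factor. For gamma service, and for service with finite Fisher information, dropping packets raises the growth in $k$ from at most logarithmic to polynomial. We have not determined the leading constants. In particular, it remains open whether $C_k/(\mu\sqrt k)$ converges for exponential service, and whether feedback changes its limiting behavior.

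\appendix
We find the order of $g(\delta)$ as $\delta\to0$ for the gamma density $f(y)\propto y^{\alpha-1}e^{-\alpha y}$, which has mean one.

For the upper bounds, use the law of $S$ as the reference output law. Then
\begin{equation}\label{eq:gammaD}
g(\delta)\le\sup_{0\le x\le\delta}\Delta(x),\qquad
\Delta(x)=\E\log\frac{f(S)}{f(S+x)}=\alpha x-(\alpha-1)\E\log\Bigl(1+\frac xS\Bigr).
\end{equation}
For $\alpha=1$, $\Delta(x)=x$. For $\alpha<1$, the integral $\int_0^\infty y^{\alpha-1}\log(1+x/y)\,dy$ is a finite multiple of $x^\alpha$, so $\Delta(x)=O(x^\alpha)$. For $\alpha>1$, we have $\E[1/S]=\alpha/(\alpha-1)$, and hence
\[
\Delta(x)=(\alpha-1)\E\Bigl[\frac xS-\log\Bigl(1+\frac xS\Bigr)\Bigr]
\le(\alpha-1)\E\min\Bigl\{\frac xS,\frac{x^2}{S^2}\Bigr\}.
\]
Splitting the expectation at $S=x$ gives $O(x^\alpha)$ for $\alpha<2$, $O(x^2\log(1/x))$ for $\alpha=2$, and $O(x^2)$ for $\alpha>2$.

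For the lower bounds, use Lemma~\ref{lem:g}(b). If $\alpha<2$, then $4g(\delta)\ge d(\delta)^2\ge\Prob[S<\delta]=\Theta(\delta^\alpha)$. If $\alpha>2$, then $g(\delta)\ge\delta^2/100$. If $\alpha=2$, then $\sqrt{f(y)}=2\sqrt y\,e^{-y}$ has derivative at least $1/(3\sqrt y)$ on $(0,1/4]$. Therefore
\[
4g(\delta)\ge d(\delta)^2\ge\int_\delta^{1/4}\frac{\delta^2}{9y}\,dy=\frac{\delta^2}9\log\frac1{4\delta}.
\]

\begin{thebibliography}{99}
\bibitem{AV} V. Anantharam and S. Verd\'u, ``Bits through queues,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~1, 1996.
\bibitem{TYB} M. Tavan, R. D. Yates, and W. U. Bajwa, ``Bits through bufferless queues,'' in \emph{Proc. Allerton Conf.}, 2013; arXiv:1401.3580.
\bibitem{TYB2} M. Tavan, R. D. Yates, and W. U. Bajwa, ``Capacity analysis of a discrete-time bufferless timing channel,'' in \emph{Proc. IEEE GlobalSIP}, 2013.
\bibitem{AT} L. Aptel and A. Tchamkerten, ``Bits through queues with feedback,'' arXiv:1710.06190.
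\bibitem{ST} K. R. Sahasranand and A. Tchamkerten, ``Feedback increases the capacity of queues with bounded service times,'' arXiv:2309.14145.
\bibitem{SV} R. Sundaresan and S. Verd\'u, ``Capacity of queues via point-process channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~6, 2006.
\bibitem{FMEG} N. Farsad, Y. Murin, A. Eckford, and A. Goldsmith, ``Capacity limits of diffusion-based molecular timing channels,'' arXiv:1602.07757.
\bibitem{HO} D. Haussler and M. Opper, ``Mutual information, metric entropy and cumulative relative entropy risk,'' \emph{Ann. Statist.}, vol.~25, 1997.
\bibitem{YB} Y. Yang and A. Barron, ``Information-theoretic determination of minimax rates of convergence,'' \emph{Ann. Statist.}, vol.~27, 1999.
\bibitem{PR} B. L. S. Prakasa Rao, ``Estimation of a unimodal density,'' \emph{Sankhy\=a Ser. A}, vol.~31, 1969.
\bibitem{IH} I. A. Ibragimov and R. Z. Has'minskii, \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
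\bibitem{BM} L. Birg\'e and P. Massart, ``Minimum contrast estimators on sieves: Exponential bounds and rates of convergence,'' \emph{Bernoulli}, vol.~4, 1998.
\bibitem{BDHM} E. Bacry, S. Delattre, M. Hoffmann, and J.-F. Muzy, ``Some limit theorems for Hawkes processes and application to financial statistics,'' \emph{Stochastic Process. Appl.}, vol.~123, 2013.
\bibitem{Gross} L. Gross, ``Logarithmic Sobolev inequalities,'' \emph{Amer. J. Math.}, vol.~97, 1975.
\bibitem{Wyner} A. D. Wyner, ``Capacity and error exponent for the direct detection photon channel, Part I,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, no.~6, 1988.
\end{thebibliography}

\end{document}
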